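# Lower Bounds for Interval Betting with Constant Log Utility Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithmic market scoring rule (LMSR) processes each of $k$ interval trades in $O(\log k)$ time. Papireddygari, Wang, Waggoner and Pennock study the same securities under the Constant Log Utility Market Maker (CLUM). They approximate its cost function to relative error $\epsilon$ using an $O(\log k)$-time tree and about $1/\epsilon^2$ samples. We study how far this can be improved. Throughout, $p=\log(1/\epsilon)$, trades may have any integer size, and the number of outcomes, the initial reserve and the total number of shares are at most $2^p$.

We first prove an unconditional lower bound. For $p^8\le k\le 2^{p/100}$, every data structure with $\Theta(p)$-bit cells and error probability at most $p^{-3}$ per answer needs $\Omega(p\log k/\log^2p)$ amortized cell probes per operation. At $\epsilon=k^{-100}$ this is $\Omega((\log k/\log\log k)^2)$, which separates CLUM from LMSR.

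We then show that, under the Online Matrix-Vector (OMv) conjecture, no algorithm uses $p^{3-\Omega(1)}k^{o(1)}$ bit operations per market operation. A deterministic algorithm attains the exponent 3. Under the same conjecture, 3 is also the optimal exponent of $n$ for deterministically quoting instantaneous prices over $2^n$ outcomes, even to within $1/3$.

## 1 Introduction

An *automated market maker* stands ready to trade every security in a prediction market, at prices set by a cost function. In *interval betting*, the outcome is one of $N=2^n$ ordered values, and a security pays \$1 if the outcome lands in a chosen interval. Because $N$ is large, the market maker keeps a data structure rather than a list of prices. The time this structure spends per trade determines whether the market is practical.

For Hanson's (2003) LMSR, this time is well understood. Dudík et al. (2021) give a balanced tree with logarithmic time per operation, and Hossain, Wang and Yu (2024) show that logarithmic time is optimal. The latter also relate geometric-mean market makers to range problems with additive updates and product queries.

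*The log utility market maker:* CLUM, due to Chen and Pennock (2007), keeps the geometric mean of its reserves fixed. Its worst-case loss does not grow with $N$. Papireddygari et al. (2025) give a sampling algorithm for its cost function whose time grows like $1/\epsilon^2$. For intervals, they implement the oracle it needs in $O(\log k)$ time per trade.

They also state an $\Omega(N)$ lower bound for exact pricing. That statement concerns algorithms that can only look up entries of the share vector. It does not constrain a data structure that has watched the trades. This leaves open whether interval betting can be as cheap under CLUM as under LMSR.

*Our contributions:* We show that at high accuracy it cannot. The table gives costs per operation in the setting of Section 2.1. Here $p=\log(1/\epsilon)$, trades may contain many shares, and $\tilde O$ hides powers of $\log p$.

| | LMSR | CLUM upper bound | CLUM lower bound |
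|---|---|---|---|
| Probes to $\Theta(p)$-bit cells | $O(\log k)$ | $O(p^2\log k)$ | $\Omega(p\log k/\log^2p)$ for $p^8\le k\le2^{p/100}$ and error probability $p^{-3}$ |
| Bits per tree node | $O(p)$ | $O(p^3)$ | $\Omega(p^3)$ for deterministic summaries |
| Bit operations | $\tilde O(p)\log k$ | $\tilde O(p^3)\log k$ | not $p^{3-\Omega(1)}k^{o(1)}$, under OMv |

Section 2 proves the lower bounds through one reduction. An interval of outcomes can store a vector of $\Theta(p^3)$ bits. Trading that interval multiplies the vector by a scalar, and the cost function reveals the sum of these products. Section 3 gives the upper bounds. Section 4 shows that the cubic cost persists, under OMv, for instantaneous prices of only constant accuracy.

*Earlier techniques:* Our cell-probe argument uses the time tree and bit-reversal order of Pătraşcu and Demaine (2006). It also uses cell sampling (Panigrahy, Talwar and Wieder 2010), which Larsen (2012a) brought to dynamic problems. The closest bounds are those for polynomial evaluation (Larsen 2012b), matrix-vector multiplication (Clifford, Grønlund and Larsen 2015), and amortized two-dimensional range counting (Weinstein and Yu 2016). We adapt their approach.

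Those results concern exact answers over finite fields or the integers. Here the data structure reports only an approximation to one real number, under one-dimensional range updates. To our knowledge, no superlogarithmic bound was known for this problem.

The upper bound uses the exponential sums of Beylkin and Monzón (2010). Sachdeva and Vishnoi (2013) use such sums for matrix inversion, and Tepelyan and Lam (2026) use a related transform for Kelly betting.

### 1.1 Background

The outcomes are $0,\dots,N-1$, and $q_\omega\ge0$ is the amount owed to traders in outcome $\omega$. Given an initial reserve $C_0$, the CLUM cost $C(\mathbf q)$ is the unique number above $q_{\max}=\max_\omega q_\omega$ satisfying

$$\frac1N\sum_\omega\ln\bigl(C(\mathbf q)-q_\omega\bigr)=\ln C_0. \tag{1}$$

Monotonicity gives $C_0\le C(\mathbf q)\le q_{\max}+C_0$. Moving the state from $\mathbf q$ to $\mathbf q'$ costs a trader $C(\mathbf q')-C(\mathbf q)$. The instantaneous price of an interval $J$ is

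$$\operatorname{price}(J)=\frac{\sum_{\omega\in J}(C(\mathbf q)-q_\omega)^{-1}}{\sum_{\omega}(C(\mathbf q)-q_\omega)^{-1}}. \tag{2}$$

We write $\log$ for the binary logarithm.

## 2 Computational Complexity

### 2.1 Setting

- The accuracy is $\epsilon=2^{-p}$, with $p$ sufficiently large.
- $N$ and $C_0$ are positive integers at most $2^p$. The market starts at $\mathbf q=0$, and at most $2^p$ shares are bought in total.
- $\mathrm{Buy}(J,a)$ adds a positive integer $a$ to $q_\omega$ for every $\omega$ in the interval $J$.
- $\mathrm{Cost}$ returns a number within $\epsilon\,C(\mathbf q)$ of $C(\mathbf q)$. Up to a factor of two in $\epsilon$, this is the guarantee of Papireddygari et al.
- There are at most $k$ operations.

In the *cell-probe model*, memory consists of $w$-bit cells with $w$-bit addresses, where $w=\Theta(p)$. A probe reads a cell and may overwrite it. Computation and access to a random string are free. When we speak of *time*, we count bit operations on a random-access machine.

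### 2.2 Reduction

Let $\lambda=\lfloor p/100\rfloor$, and let $r$ be the largest power of two not exceeding $\lambda^2$. A *column store* holds $K\le2^\lambda$ columns $M_0,\dots,M_{K-1}\in\{0,\dots,2^\lambda-1\}^r$, initially zero. It has two operations.

- $\mathrm{Insert}(b,M_b)$ sets column $b$, at most once for each $b$.
- $\mathrm{Product}(v)$ returns $\sum_bv_bM_b$ exactly. The vector $v$ is given as a sum of $s$ terms $\delta\mathbf 1_I$, where $\delta\ge0$ is an integer and $I$ is an interval of indices. Every entry must satisfy $v_b<2^{2\lambda}$.

We implement a column store in a market with $C_0=1$ and $N=2^{4\lambda}$. The last $D=Kr2^\lambda\le2^{3\lambda}$ outcomes form the *data region*. It consists of $K$ consecutive *blocks*, each divided into *slots* $1,\dots,r$ of $2^\lambda$ outcomes.

The other $A=N-D\ge N/2$ outcomes form the *anchor*. They always hold a common number of shares $q_*$. The *depth* of an outcome $\omega$ is $q_*-q_\omega$. To *lower* an interval of the data region by $a$, we buy $a$ shares of each of the at most two intervals in its complement. To undo this, we buy $a$ shares of the interval itself.

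Define

$$g_0=2^{26\lambda},\qquad g_{j+1}=\lceil(1+1/\lambda)g_j\rceil,\qquad X_{ij}=\frac1{g_i+g_j}\quad(0\le i,j\le r).$$

Then $g_r\le(1+2/\lambda)^{\lambda^2}g_0\le2^{29\lambda}$.

**Input:** A data structure for Buy and Cost.
**Output:** A column store.

> **Algorithm 1: Reduce the column store to CLUM**
>
> *Start.* Lower the data region by $g_0$. Give all its outcomes *level* 0. From now on, maintain $q_*$ and the number $T_j$ of data outcomes at each level $j$.
>
> *Insert$(b,M_b)$.* For $j=1,\dots,r$, lower the first $M_{b,j}$ outcomes of slot $j$ in block $b$ by $g_j-g_0$, and give them level $j$.
>
> *Product$(v)$.*
> 1. For each term $\delta\mathbf 1_I$, lower the blocks in $I$ by $\delta$.
> 2. For $i=0,\dots,r$: lower the data region by $g_i$, record $\hat x_i=\mathrm{Cost}-q_*$, and undo this lowering.
> 3. Undo step 1.
> 4. Compute each $\varphi_i(\hat x_i)$ to within $2^{-50\lambda}$, where
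> $$\varphi_i(x)=-A\ln x-\sum_{j=0}^rT_j\Bigl(\ln(g_i+g_j)+\frac{x}{g_i+g_j}\Bigr).$$
> 5. Multiply the resulting vector by $X^{-1}$, round to integers, and return coordinates $1,\dots,r$.

*Explanation:* Under LMSR, an interval that is traded as a whole affects the market through a single sum. Under CLUM, its response to a trade depends on how many of its outcomes lie at each depth. Step 2 measures this response at $r+1$ offsets. The levels are just far enough apart for step 5 to separate them.

**Proposition 2.1.** *Suppose Algorithm 1 makes at most $2^{\lambda+1}$ market operations in total. Then a Product is correct whenever its $r+1$ calls to Cost are correct. An Insert uses $O(r)$ market operations and a Product uses $O(s+r)$. These operations do not depend on the answers to Cost.*

*Proof.* The last two claims are immediate. Each trade has at most $2^{29\lambda}$ shares, so $C(\mathbf q)\le2^{31\lambda}$ throughout and the limits of Section 2.1 hold. If $x_i$ is the true value of $C(\mathbf q)-q_*$ at measurement $i$, then

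$$|\hat x_i-x_i|\le2^{-69\lambda}. \tag{3}$$

At that measurement, a data outcome $\omega$ of level $j(\omega)$ in block $b(\omega)$ has depth $g_i+g_{j(\omega)}+v_{b(\omega)}$. Equation (1) becomes

$$A\ln x_i+\sum_{\omega\text{ in data}}\ln\bigl(g_i+g_{j(\omega)}+v_{b(\omega)}+x_i\bigr)=0. \tag{4}$$

We have $x_i\le C_0=1$. The sum is at most $30\lambda D$, so $x_i\ge1/2$.

Let $y_j$ be the sum of $v_{b(\omega)}$ over the outcomes of level $j$. For $j\ge1$ we have $y_j=\sum_bv_bM_{b,j}$, which is the required answer.

For $z>0$ and $u\ge0$,

$$0\le\ln z+u/z-\ln(z+u)\le u^2/z^2. \tag{5}$$

Apply this to each term of (4), with $z=g_i+g_{j(\omega)}\ge2^{26\lambda}$ and $u=v_{b(\omega)}+x_i\le2^{2\lambda}$. We obtain

$$|(Xy)_i-\varphi_i(x_i)|\le2^{3\lambda}\cdot2^{4\lambda}\cdot2^{-52\lambda}=2^{-45\lambda}.$$

For $x\ge1/4$ we have $|\varphi_i'(x)|\le5N$. By (3), the vector computed in step 4 is therefore within $2^{1-45\lambda}$ of $Xy$ in every coordinate. By Lemma 2.2 below, step 5 finds $y$ with error at most $2^{1-\lambda}<1/2$ before rounding. ∎

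**Lemma 2.2.** *The maximum absolute row sum of $X^{-1}$ is at most $2^{44\lambda}$.*

*Proof.* The formula for the inverse of a Cauchy matrix (Schechter 1959) gives

$$(X^{-1})_{ij}=\frac{4g_ig_j}{g_i+g_j}\,\beta_i\beta_j,\qquad\beta_i=\prod_{l\ne i}\frac{g_i+g_l}{g_i-g_l}.$$

Put $h=\ln(1+1/\lambda)\ge1/(\lambda+1)$. Since $g_{i+d}/g_i\ge e^{hd}$ and $\coth$ is decreasing,

$$\ln|\beta_i|\le2\sum_{d\ge1}\ln\coth\frac{hd}2\le\frac2h\int_0^\infty\ln\coth\frac u2\,du=\frac{\pi^2}{2h}.$$

Every absolute row sum is thus at most $(r+1)\cdot2g_r\cdot e^{\pi^2(\lambda+1)}$. This is at most $2^{44\lambda}$ for large $\lambda$, because $\pi^2/\ln2<14.3$. ∎

The proof of Proposition 2.1 uses the answers to Cost only through (3). It therefore also applies to a data structure that reports the charge for every trade to within an additive $\epsilon$, since adding up the charges gives (3).

### 2.3 Unconditional complexity result

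**Theorem 2.3.** *Let $p^8\le k\le2^{p/100}$. Suppose a cell-probe data structure answers each Cost correctly with probability at least $1-p^{-3}$. Then on some sequence of at most $k$ operations, with $C_0=1$, its expected number of probes is*

$$\Omega\!\left(k\cdot\frac{p\log k}{\log^2p}\right).$$

For error probability $1/3$, taking the median of $O(\log p)$ copies gives the same bound with $\log^3p$ in the denominator.

*Proof.* Algorithm 1 turns the data structure into a column store in which each Product fails with probability at most $(r+1)p^{-3}\le1/p$. Its counters add only $O(k)$ probes. It suffices to prove the bound for this column store.

Let $\mathbb F$ be a field of prime order $P\in(2^{\lambda-1},2^\lambda)$, identified with $\{0,\dots,P-1\}$. Let $\rho(t)\in[0,1)$ be obtained by reflecting the binary digits of $t$ about the binary point. Call a range of $2^a$ consecutive integers *aligned* if it starts at a multiple of $2^a$. Its image under $\rho$ consists of $2^a$ equally spaced points with spacing $2^{-a}$.

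Choose a power of two $K=\Theta(k/r)$ so that the following $K$ *rounds* use at most $k$ market operations. In round $t=0,\dots,K-1$:

1. Insert a uniformly random element of $\mathbb F^r$ as column $K\rho(t)$.
2. Draw a uniformly random $\delta_t\in\mathbb F^r$ and call Product with
$$v_b=\sum_{u=0}^{r-1}\delta_{t,u}\,\mathbf 1\bigl[b/K\ge\rho(rt+u)/2\bigr].$$

All draws are independent, and $v_b\le rP<2^{2\lambda}$.

Let $B=4r$. For each $L\in\{1,B,B^2,\dots\}$ with $BL\le K$, a *segment* is an aligned range of $L$ rounds. There are $\Omega(\log k/\log p)$ such lengths $L$. The *parent* of a segment is the aligned range of $BL$ rounds containing it. A segment is *late* if it lies in the second half of its parent. Its *transfer* is the set of cells probed both during the segment and earlier in its parent.

Charge each cell of a transfer to the segment's first probe of that cell. This probe and the preceding probe of the same cell lie in the same parent but in different segments. That happens for at most one $L$. Hence the total number of probes is at least the sum of the sizes of all transfers.

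We may assume that the expected total is at most $Krp^2$, as otherwise we are done. By Markov's inequality, for each $L$ at least half of the parents have at most $2BLrp^2\le Lp^6$ expected probes. These parents contain at least $K/(4L)$ late segments. By Lemma 2.4 below, each has expected transfer size $\Omega(Lrp/\log p)$. Every $L$ therefore contributes $\Omega(kp/\log p)$, and summing over $L$ proves the theorem. ∎

**Lemma 2.4.** *Suppose the parent of a late segment of length $L$ has at most $Lp^6$ expected probes. Then the expected size of the segment's transfer exceeds $\tau/8$, where $\tau=\lfloor10^{-6}Lrp/\log p\rfloor$.*

*Proof.* Let $M$ list the $2rL$ columns inserted in the first half of the parent. It is uniform in $\mathbb F^d$, where $d=2r^2L$. Let $\Delta$ list the vectors $\delta_t$ of the segment. We show that a small transfer would let us guess $M$ too well without seeing it.

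*The answers are independent linear forms.* The positions $b/K$ of the columns in $M$ are equally spaced across $[0,1)$, with spacing $1/(2rL)$. The segment's $rL$ thresholds $\rho(rt+u)/2$ have the same spacing and lie in $[0,1/2)$. So for each threshold $\theta$, the interval $[\theta,\theta+1/(2rL))$ contains exactly one position.

Let $Y_t$ be the $r\times r$ matrix over $\mathbb F$ whose $u$th column is the sum of the columns of $M$ at positions at least $\rho(rt+u)/2$. Ordering the thresholds gives a triangular system, so the linear map $M\mapsto(Y_t)_t$ is surjective. Modulo $P$, the correct answer in round $t$ is $Y_t\delta_t$ plus a term determined by $\delta_t$ and the columns outside $M$.

*A few cells answer many queries.* Assume the lemma is false. By Markov's inequality, with probability at least $1-1/8-1/8-4/p\ge1/2$, all of the following hold:

- the transfer has at most $\tau$ cells;
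- the parent makes at most $S=8Lp^6$ probes;
- at most $L/4$ answers in the segment are wrong.

Fix the random string and all draws other than $M$ and $\Delta$ so that this event still has probability at least $1/2$. Call $M$ *good* if the event holds for at least a quarter of all $\Delta$. At least $P^d/4$ values of $M$ are good.

Fix a good $M$. The set $W$ of cells probed in the parent before the segment does not depend on $\Delta$, and $|W|\le S$. It has at most $(eS/\tau)^\tau\le p^{7\tau}$ subsets of size at most $\tau$. By the pigeonhole principle, there is one such subset $Z$, and a set $R$ of values of $\Delta$ with density at least

$$\tfrac14p^{-7\tau}\ge\sigma:=P^{-rL/100},$$

such that every $\Delta\in R$ has transfer $Z$ and at most $L/4$ wrong answers.

*The guessing procedure.* The following procedure knows everything fixed above, including the memory at the start of the parent. It does not know $M$.

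1. Choose $\tau$ uniformly random (address, content) pairs and write them into that memory.
2. Repeat $r/2$ times. Draw a uniform $\Delta$ and a uniform subset $E$ of the segment's rounds. Simulate the segment on $\Delta$, starting from the memory of step 1. For each $t\in E$, use the simulated answer to record a claimed value of $Y_t\delta_t$.
3. Output a uniformly random element of $\mathbb F^d$ satisfying the recorded equations, if one exists.

We bound from below the probability that it outputs our good $M$. Pad $Z$ to $\tau$ cells. With probability at least $2^{-2w\tau}$, step 1 lists these cells with their true contents at the start of the segment. In that case the simulation is faithful for every $\Delta\in R$.

In a repetition of step 2, call round $t$ *fresh* if $\delta_t$ is outside the span of the vectors drawn for round $t$ in earlier repetitions. That span has dimension below $r/2$. Whatever happened earlier, the probability that fewer than $L/2$ rounds are fresh is at most $2^LP^{-rL/4}\le\sigma/2$.

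Thus, with conditional probability at least $\sigma2^{-L-1}$, we have $\Delta\in R$, at least $L/2$ rounds are fresh, and $E$ is exactly the set of fresh rounds answered correctly. In that case $|E|\ge L/4$.

Suppose this happens in every repetition. Then $M$ satisfies all recorded equations. Each recorded round adds $r$ independent equations on $(Y_t)_t$. By surjectivity, the equations on $M$ have rank at least $r\cdot(r/2)\cdot(L/4)$. The procedure therefore outputs $M$ with probability at least

$$2^{-2w\tau}\,\bigl(\sigma2^{-L-1}\bigr)^{r/2}\,P^{\,r^2L/8-d}.$$

Summing over all good $M$ gives

$$1\ge\tfrac14\cdot2^{-2w\tau-(L+1)r/2}\cdot P^{(1/8-1/200)r^2L}.$$

The last factor is $2^{\Omega(Lp^5)}$, while $2w\tau+(L+1)r/2=O(Lp^4)$. This is a contradiction for large $p$. ∎

### 2.4 Dependence on the accuracy

The trees of Dudík et al. and Papireddygari et al. attach a short summary to each interval. For CLUM, a summary that determines the cost must be long.

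**Proposition 2.5.** *Suppose every interval $J$ is assigned a bit string that depends only on $J$ and on $(q_\omega)_{\omega\in J}$ up to an additive constant. Suppose also that, for every partition of the outcomes into intervals, the parts, their strings and their maxima determine a correct answer to Cost. Then some string has $\Omega(p^3)$ bits.*

*Proof.* Run Algorithm 1 with $K=2$, $M_1=(2^\lambda-1)\mathbf 1-M_0$ and $v=(1,0)$. The counters $T_j$ do not depend on $M_0$.

Partition the outcomes into the anchor and the two blocks. The strings of these parts do not change during Product, and the anchor's string is fixed. Each block contains an outcome of level 0, so the three maxima at every measurement are determined by the value of $q_*$ before the Product. Hence the two block strings and one $O(p)$-bit number determine $M_0$, which takes $2^{r\lambda}$ values. ∎

To treat arbitrary data structures we use the **OMv conjecture** of Henzinger et al. (2015). An algorithm receives an $m\times m$ Boolean matrix and then $m$ Boolean vectors. It must output each Boolean matrix-vector product before seeing the next vector. The conjecture says that no algorithm with error probability $1/3$ does so in total time $O(m^{3-\gamma})$ for a constant $\gamma>0$. We use this original form, not the hinted variants discussed by Alman and Vassilevska Williams (2026).

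**Theorem 2.6.** *Assume the OMv conjecture and let $\gamma>0$ be constant. No data structure answers each Cost correctly with probability $2/3$ and processes every sequence of $k$ operations in time $p^{O(1)}+k^{1+o(1)}p^{3-\gamma}$.*

*Proof.* Suppose one exists, with $\gamma\le1$ without loss of generality. Set $p=\lceil m^\alpha\rceil$ for a small constant $\alpha>0$.

Divide each $\lambda$-bit column entry into fields of $\lceil\log(m+1)\rceil$ bits, and place one Boolean value in each field. A column then holds $R=\Theta(p^3/\log m)$ Boolean values. Adding up to $m$ columns causes no carries between fields.

Split the matrix into $\lceil m/R\rceil$ strips of at most $R$ rows, and insert each strip into its own column store with $K=m$. Given a Boolean vector $v$, call $\mathrm{Product}(v)$ in every store. The nonzero fields give the Boolean product. Taking medians over $O(\log m)$ copies of each market makes all Cost answers correct with probability at least $2/3$.

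Besides writing down its trades, Algorithm 1 spends $p^{O(1)}$ time per call. Choose $\alpha$ so that this time, the initialization time, $r$ and $R$ are all at most $m$. Each store then makes $O(m^2)\le2^\lambda$ market operations and takes time $m^{2+o(1)}p^{3-\gamma}$. The total time is

$$\lceil m/R\rceil\cdot m^{2+o(1)}p^{3-\gamma}=m^{3-\alpha\gamma+o(1)},$$

contradicting the conjecture. ∎

## 3 Approximating $C(\mathbf q)$

We now attain the exponent 3 by keeping $O(p^2)$ LMSR sums in one tree. Let $a=20p$, and let $t_j=e^{j/a}$ for integers $|j|\le a^2$.

Use a balanced tree of elementary intervals with lazy additions and subtree maxima $m_v$, as in Section 4.3 of Papireddygari et al. At each node $v$, also store

$$E_j(v)=\frac1N\sum_{\omega\text{ under }v}e^{-t_j(m_v-q_\omega)}\qquad(|j|\le a^2).$$

Write $d_\omega=q_{\max}-q_\omega$ and

$$f(y)=\frac1N\sum_\omega\ln(e^y+d_\omega)-\ln C_0.$$

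Then $C(\mathbf q)=q_{\max}+e^{y^*}$, where $y^*$ is the root of $f$. Let $\hat\nu(y)$ denote the approximation to $\nu(y)=f(y)/f'(y)$ obtained from the sums at the root through Lemma 3.1.

> **Algorithm 2: Cost**
> 1. If $\hat\nu(\ln(\epsilon/2))\ge0$, return $q_{\max}$.
> 2. Bisect $[\ln(\epsilon/2),\ln C_0]$ by the sign of $\hat\nu$ until the length is at most $1/8$. Let $y$ be the midpoint.
> 3. Repeat $y\leftarrow y-\hat\nu(y)$ for $O(\log p)$ steps, and return $q_{\max}+e^y$.

*Explanation:* Each evaluation of $\hat\nu$ takes $\tilde O(p^3)$ time. Bisection alone would need $\Theta(p)$ evaluations, so we finish with Newton's method.

**Lemma 3.1.** *For $2^{-2p}\le z\le2^{2p}$,*

$$\frac1z=\frac1a\sum_jt_je^{-t_jz}+O(2^{-24p}),\qquad\ln z=\frac1a\sum_j\bigl(e^{-t_j}-e^{-t_jz}\bigr)+O(2^{-22p}).$$

*Proof.* By Poisson summation, the first sum taken over all $j\in\mathbb Z$ satisfies

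$$\frac1a\sum_{j\in\mathbb Z}t_je^{-t_jz}=\frac1z\sum_{l\in\mathbb Z}\Gamma(1-2\pi ila)\,z^{2\pi ila}.$$

Since $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh(\pi\xi)$, the terms with $l\ne0$ contribute $O(e^{-a}/z)$. On the left, the terms with $j<-a^2$ contribute at most $e^{-a}$. Those with $j>a^2$ contribute at most $2e^{-a}/z^2$, because $te^{-tz}\le2/(tz^2)$. As $e^{-a}\le2^{-28p}$, the first claim follows. Integrating it from 1 to $z$ gives the second. ∎

**Theorem 3.2.** *In the setting of Section 2.1, a deterministic data structure returns $C(\mathbf q)$ to within an additive $\epsilon$. It uses $O(p^3)$ bits per node, and $O(p^2\log k)$ probes and $\tilde O(p^3)\log k$ time per operation.*

*Proof.* A lazy addition to a subtree leaves its sums unchanged. If the elementary interval at $v$ has length $\ell_v$ and holds $q_v$ shares, then

$$E_j(v)=\frac{\ell_v}Ne^{-t_j(m_v-q_v)}+\sum_{c\text{ child of }v}e^{-t_j(m_v-m_c)}E_j(c).$$

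A trade recomputes $O(\log k)$ nodes by this formula. Each node takes $\tilde O(p^3)$ time, since an $O(p)$-bit exponential takes $\tilde O(p)$ time (Brent 1976). All multipliers are at most 1 and there are at most $N$ nodes. Hence $O(p)$-bit fixed-point arithmetic keeps the errors at the root below $2^{-100p}$, however many trades have occurred.

For $\ln\epsilon-3\le y\le\ln C_0+1$, apply Lemma 3.1 with $z=e^y+d_\omega$ and average over $\omega$. This expresses $f(y)$ and $f'(y)$ through the sums at the root, with error $O(2^{-22p})$. We have $|f|=O(p)$, and an outcome with $d_\omega=0$ gives $f'\ge1/N\ge2^{-p}$. Therefore $|\hat\nu-\nu|\le\eta:=2^{-3p}$.

Differentiation gives $0\le f''\le f'$. Put $u=y-y^*$. Integrating $f'$ from $y^*$ to $y$ shows that $\nu(y)$ has the sign of $u$ and that

$$1-e^{-|u|}\le|\nu(y)|\le e^{|u|}-1.$$

So $\hat\nu$ has the correct sign when $|u|>2\eta$, and $|u-\hat\nu(y)|\le u^2+\eta$ when $|u|\le1$.

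If step 1 returns, then $e^{y^*}\le\epsilon$. Otherwise step 2 reaches $|u|\le1/4$ in $O(\log p)$ evaluations, and step 3 reaches $|u|\le2\eta$. The final error is at most $4\eta C_0\le\epsilon$. ∎

Since $C(\mathbf q)\ge1$, these are valid answers to Cost. LMSR needs the same tree with a single sum per node, which gives the LMSR column of the table in Section 1.

## 4 Instantaneous Prices of Interval Securities

One might hope to avoid the cubic cost by asking only for a rough price. However, CLUM prices can depend on the low-order bits of the invariant.

**Theorem 4.1.** *Consider markets with $N=2^n$ in which the integer reserve $C_0$ and the total number of shares are at most $2^n$.*

*(a) A deterministic data structure supports Buy and returns $\operatorname{price}(J)$ to within $2^{-n}$, in $n^3\log^{O(1)}n\cdot\log k$ time per operation.*

*(b) Assume the OMv conjecture and let $\gamma>0$ be constant. No deterministic data structure returns prices to within $1/3$ and processes every sequence of $k$ operations in time $n^{O(1)}+k^{1+o(1)}n^{3-\gamma}$, even for $C_0=2$.*

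*Proof.* (a) Run Algorithm 2 with $p=3n$. If it reaches step 3, it finds $x=C(\mathbf q)-q_{\max}$ with relative error $O(2^{-3p})$. This changes (2) by $O(2^{-3p})$.

Otherwise $x\le\epsilon$, and we use $\epsilon$ in its place. For either value, (2) gives equal mass to all outcomes with $d_\omega=0$ and total mass at most $N\epsilon$ to the others. The price therefore changes by at most $2^{-2n}$.

In both cases we evaluate (2) through Lemma 3.1. The sums over $J$ come from $O(\log k)$ nodes. The denominator divided by $N$ is at least $2^{-p-2}$, so the additional error is $O(2^{-20p})$.

(b) Let $\lambda=\lfloor n/100\rfloor$. We modify Algorithm 1 by replacing each data outcome with $U=2^{50\lambda}$ consecutive copies. Depths are now measured from outcome 0, and the other $A'=N-1-UD$ anchor outcomes are lowered to depth 1.

At measurement $i$, let $\Phi_i$ be the sum of the natural logarithms of the depths of the $D$ original data outcomes. To find $\Phi_i$, we temporarily lower outcomes $1,\dots,z$ to depth 4, where $0\le z\le A'$. Define

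$$\Psi(z)=\sum_{\omega\ne0}\ln(d_\omega/2)=U\Phi_i+z\ln4-(N-1)\ln2.$$

Since $0\le U\Phi_i\le30\lambda2^{53\lambda}$, we have $\Psi(0)\le-n$ and $\Psi(A')\ge n$. With $x=C(\mathbf q)-q_{\max}\in(0,2]$, equations (1) and (2) read

$$\ln\frac x2+\sum_{\omega\ne0}\ln\Bigl(1+\frac x{d_\omega}\Bigr)=-\Psi(z),\qquad\operatorname{price}(\{0\})=\Bigl(1+\sum_{\omega\ne0}\frac x{x+d_\omega}\Bigr)^{-1}.$$

- If $\Psi(z)\ge n$, then $x\le2e^{-n}$. The price is at least $1/(1+Nx)\ge0.9$.
- If $\Psi(z)\le-n$, then $\sum_{\omega\ne0}x/d_\omega\ge n$. As $x+d_\omega\le3d_\omega$, the price is at most $3/(3+n)\le0.1$.

A binary search with $O(n)$ operations finds $z$ such that the quote is below $1/2$ at $z$ and at least $1/2$ at $z+1$. Then $|\Psi(z)|\le n+2$, which determines $\Phi_i$ to within $(n+2)/U\le2^{-49\lambda}$.

By (5), $\Phi_i-\sum_jT_j\ln(g_i+g_j)$ is within $2^{-45\lambda}$ of $(Xy)_i$. Lemma 2.2 again recovers $y$ exactly. We have built a column store with $O(s+rn)$ operations per Product. The proof of Theorem 2.6 now applies with $n$ in place of $p$, and with $\alpha$ small enough that $rn\le m$. ∎

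## 5 Conclusion and Future Directions

At sufficiently small inverse-polynomial error, interval betting needs asymptotically more memory accesses per operation under CLUM than under LMSR, without any complexity assumption. In the setting of Section 2.1, the $1/\epsilon^2$ dependence of the sampling algorithm can be reduced to $\tilde O(\log^3(1/\epsilon))$. Under OMv, the exponent 3 cannot be lowered while the time per operation remains subpolynomial in $k$.

*Future directions.* When $p=100\log k$, the cell-probe complexity lies between $\Omega((\log k/\log\log k)^2)$ and $O(\log^3k)$. Raising the lower bound beyond $\log^2k$ faces known barriers (see Ko 2026). Our reductions use trades of many shares and make no attempt to optimize constants. The cost of markets restricted to single-share trades remains open.
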